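# Slice-Weighted Tensor Robust Principal Component Analysis under Burst Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor robust principal component analysis (TRPCA) separates a low-rank tensor from gross errors. The convex–concave model of Liu et al. (2024) gives each Fourier slice its own weight. This raises three questions: (1) how much is lost by weighting the slices equally; (2) how the recoverable rank depends on the weights; (3) which weights should be used. We answer them for errors that arrive along the third mode in bursts of constant sign and length at most $L$. For $n\times n\times N$ tensors and a broad class of decreasing weights, the recoverable tubal rank is $n\kappa$ up to logarithmic factors, where $\kappa$ is an explicit function of the weights and of $L$. Equal weights fail above average rank of order $n/L$, for every tensor and every trade-off parameter. The fixed weights $\vartheta_k\propto(1+|k|)^{-1/2}$ give exact recovery by a convex program up to rank $n/\mathrm{polylog}(nN)$, for all $L$ and at any fixed corruption rate below one. A loss of $\log N$ is unavoidable for weights that serve all $L$. The guarantee holds for incoherent tensors whose Fourier slices carry random signs, which includes the usual Gaussian model.

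**Keywords** Low-rank tensor recovery · Tensor nuclear norm · Slice weights · Burst errors · Exact recovery

## 1 Introduction

Robust principal component analysis splits a matrix into a low-rank part and a sparse part by minimizing a nuclear norm plus an $l_1$-norm (Candès et al., 2011). TRPCA (Lu et al., 2020) does the same for an $n_1\times n_2\times N$ tensor. It applies the discrete Fourier transform (DFT) along the third mode and adds up the nuclear norms of the resulting slices.

Liu et al. (2024) observed that this sum weights all slices equally. Their convex–concave singular value separation (CCSVS) model introduces slice weights $\vartheta_k$, which they tune from the singular values of clean images. Existing theory does not say what such weights can achieve. It mostly concerns errors at independent entries, where equal weights already reach nearly linear rank.

Errors are often far from independent along the third mode. An occluding object covers a pixel for many frames, and a saturated detector spoils many adjacent bands. We show that the slice weights then change the recoverable rank by a factor as large as $N$, up to logarithms. Write $n=\min\{n_1,n_2\}$. Our contributions, stated here for the convex part of the model, are the following.

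- For bursts of length at most $L$ and regularly decreasing weights, we determine the recoverable tubal rank up to logarithmic factors. It is
$$n\cdot\min_k\frac{\vartheta_k^2\,\max\{|k|,\,N/L\}}{\sum_m\vartheta_m^2}.$$
- We prove a deterministic obstruction for equal weights. Under bursts of length $L$ at a constant rate, TRPCA recovers no tensor of average rank above $Cn/L$.
- We show that the weights $\vartheta_k\propto(1+|k|)^{-1/2}$ reach nearly linear rank without knowledge of the burst lengths or positions. To our knowledge, no earlier method has such a guarantee for bursts of general length at a constant corruption rate.
- We prove that the dyadic burst lengths share a total rank budget of order $n$. Hence no fixed weights exceed $Cn/\log N$ for all lengths.

All results extend to the full convex–concave objective, with local minimizers in place of global ones.

Section 2 reviews earlier work and Sect. 3 fixes the model. Section 4 introduces the corruptions and the proposed weights. Sections 5 and 6 give the failure and recovery theorems, and Sect. 7 discusses their scope. The long proof is in the Appendix.

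## 2 Related Works

(1) *TRPCA* (Lu et al., 2020). With equal weights, an incoherent tensor of nearly linear tubal rank is recovered from a small constant fraction of errors on a uniformly random support. Jiang and Ng (2017) add missing entries, and Lu and Zhou (2019) treat other transforms. These results do not cover bursts, and Theorem 1 shows that the conclusion of Lu et al. (2020) is false for long bursts.

(2) *CCSVS* (Liu et al., 2024). Its recovery theorem also assumes a uniformly random support. It asserts local optimality only up to an additive slack, and it involves the slice weights only through their maximum.

(3) *Other slice-weighted norms.* The convex slice-weighted norm was introduced by Wang et al. (2020), who interpret it as a frequency filter. Wang et al. (2022) learn slice weights from singular values. Both support their choices by experiments.

(4) *Other works.* Guarantees for deterministic supports (Shen et al., 2020; Feng et al., 2025) do apply to bursts, but the admissible corruption fraction decreases polynomially with the rank. Zhang et al. (2014) use a group norm for errors on whole tubes. That special case also splits into separate matrix problems, one per Fourier slice. The splitting is lost for short bursts, since most tubes then contain an error. For independent errors with random signs in matrices, Ganesh et al. (2010) and Chen et al. (2013) allow any rate below one. Recent local guarantees for nonconvex models (Zheng et al., 2025; Gong et al., 2026) again use entrywise random supports.

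Our recovery proof uses the golfing scheme of Gross (2011), as adapted by Candès et al. (2011). The idea of following auxiliary norms through that scheme appears in Chen (2015), and the use of random signs against its adjoint appears in Chen et al. (2013). What we add is a pair of norms adapted to bursts, together with the estimates showing that the scheme contracts them.

## 3 Preliminaries

### 3.1 Notations

Let $n=\min\{n_1,n_2\}\ge2$, $\bar n=\max\{n_1,n_2\}$, $N\ge2$ and $\ell=\log(\bar nN)$. The third mode and the frequencies are indexed by $\mathbb Z_N$, and $|k|$ is the cyclic distance from $k$ to $0$. The tube of $\mathcal X$ at $\tau=(i,j)$ is $\mathcal X_\tau$. We use the unitary DFT
$$\widehat{\mathcal X}_k=N^{-1/2}\sum_t\mathcal X(:,:,t)\,e^{-2\pi\mathrm ikt/N}.$$
The spectral and nuclear norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise. Positive constants $C,c$ depend at most on the corruption rate $\rho$ defined below.

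### 3.2 The Slice-Weighted Model

We observe a real tensor $\mathcal Y=\mathcal X_0+\mathcal E_0$. After rescaling its parameters, the CCSVS objective is
$$F(\mathcal X)=\sum_k\vartheta_k\Big(\sum_{j>s}\sigma_j(\widehat{\mathcal X}_k)-\sum_{j\le s}\omega_j\sigma_j(\widehat{\mathcal X}_k)\Big)+\lambda\|\mathcal Y-\mathcal X\|_1.\tag{1}$$
Here $s<n$ is the separation parameter and $\omega_1\ge\dots\ge\omega_s\ge0$. We allow $s=0$, which gives the convex slice-weighted model.

Slices $k$ and $-k$ have the same singular values, so we may assume $\vartheta_k=\vartheta_{-k}\ge0$. We normalize by
$$w_k=\vartheta_k^2,\qquad \frac1N\sum_kw_k=1.$$
TRPCA is the case $s=0$, $w\equiv1$. We say that $\mathcal X_0$ is *recovered* if it is a strict local minimizer of $F$. For $s=0$ this means that it is the unique global minimizer.

### 3.3 Optimality Conditions

Let $U_k\Sigma_kV_k^*$ be compact SVDs of the Fourier slices of $\mathcal X_0$, chosen conjugate for $k$ and $-k$. We assume throughout that their ranks satisfy $r_k\ge s$. Put
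$$\Gamma_k=U_k\,\mathrm{diag}(-\omega_1,\dots,-\omega_s,1,\dots,1)\,V_k^*,\qquad\widehat{\mathcal G}_k=\vartheta_k\Gamma_k .$$
Let $T_k$ be the space of matrices $U_kA+A'V_k^*$. The projection $\mathcal P_T$ projects the $k$-th Fourier slice orthogonally onto $T_k$, and $\mathcal P_\perp=\mathcal I-\mathcal P_T$. Let $\mathcal S=\mathrm{sgn}(\mathcal E_0)$, let $\Omega$ be its support, and let $\mathcal P_{\Omega^c}$ be the restriction to the complement of $\Omega$.

**Proposition 1**

*(a) If $\mathcal X_0$ is a local minimizer of $F$, there is a real tensor $\mathcal Z$ with $\|\mathcal Z\|_\infty\le1$ and $\mathcal Z=\mathcal S$ on $\Omega$, such that*
$$\lambda\widehat{\mathcal Z}_k=\vartheta_k(\Gamma_k+W_k),\qquad W_k\in T_k^\perp,\quad\|W_k\|\le1.$$

*(b) Suppose that the $s+1$ largest singular values of each Fourier slice of $\mathcal X_0$ are distinct. Then $\mathcal X_0$ is recovered if, for all $\mathcal H\ne0$,*
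$$\Delta(\mathcal H):=\langle\mathcal G-\lambda\mathcal S,\mathcal H\rangle+\sum_k\vartheta_k\|(\widehat{\mathcal P_\perp\mathcal H})_k\|_*+\lambda\|\mathcal P_{\Omega^c}\mathcal H\|_1>0.\tag{2}$$

*Proof* Following Liu et al. (2024), write $F=f-g$, where $f$ is the objective with $s=0$ and $g(\mathcal X)=\sum_k\vartheta_k\sum_{j\le s}(1+\omega_j)\sigma_j(\widehat{\mathcal X}_k)$. Let $\mathcal G'$ have Fourier slices $\vartheta_k(U_kV_k^*-\Gamma_k)$. By von Neumann's trace inequality, $\langle\mathcal G',\mathcal X\rangle\le g(\mathcal X)$, with equality at $\mathcal X_0$.

In (a), $\mathcal X_0$ is therefore a minimizer of the convex function $f-\langle\mathcal G',\cdot\rangle$. The subgradients of the nuclear norm at $U_k\Sigma_kV_k^*$ are the matrices $U_kV_k^*+W_k$ with $W_k$ as stated (Watson, 1992). So $\mathcal G'\in\partial f(\mathcal X_0)$ is the assertion.

In (b), $g$ is differentiable at $\mathcal X_0$ with gradient $\mathcal G'$. Convexity of $f$ gives
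$$F(\mathcal X_0+\mathcal H)-F(\mathcal X_0)\ge\Delta(\mathcal H)-o(\|\mathcal H\|_F).$$
Since $\Delta$ is continuous and positively homogeneous, (2) implies strict local minimality. □

## 4 Methodology

### 4.1 Motivation

Three observations guide the choice of weights.

First, the tensor $\mathcal Z$ in Proposition 1 has bounded entries, so its total energy is limited. The weights cap the share of this energy that each slice can hold.

Second, $\mathcal Z$ is constant on a burst. Bursts of length $L$ therefore force a fixed share of the energy into the lowest $N/L$ frequencies, where equal weights leave little room.

Third, bursts of all lengths have energy at most $N/|k|$ at frequency $k$. This envelope has mean of order $\log N$, so one weight profile can accommodate every length at small cost.

### 4.2 Burst Corruptions and Burst Capacity

**Definition 1 (Burst Corruption)** An *$L$-partition* cuts every tube into cyclic intervals of length at most $L\le N$, called *blocks*. The cuts may differ between tubes. Each block $B$ is corrupted independently with probability $\rho\in(0,1)$ and receives an independent uniform sign $\varepsilon_B$. The tensor $\mathcal E_0$ has sign $\varepsilon_B$ throughout each corrupted block $B$ and vanishes elsewhere. Its magnitudes are arbitrary.

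The partition is not known to the method. The case $L=1$ is the classical model, and $L=N$ includes salt-and-pepper noise on whole tubes.

**Definition 2 (Burst Capacity)** Let $v_0=L$ and $v_k=\min\{L,N/|k|\}$ for $k\neq0$. The *burst capacity* of the weights is
$$\kappa(\vartheta,L)=\min_k\frac{w_k}{v_k}.$$
The weights are *regular* if $\vartheta_k$ is nonincreasing in $|k|$ and $|k|\vartheta_k$ is nondecreasing in $|k|$.

Since $v_k\ge1$, we have $\kappa\le1$.

### 4.3 The Proposed Weights

We propose $\vartheta_k\propto(1+|k|)^{-1/2}$. We call these the *pink weights*, because $w$ is the spectrum of pink noise. They are the critical case among power laws.

**Proposition 2** *For $0\le\alpha\le1$, the weights $\vartheta_k\propto(1+|k|)^{-\alpha}$ are regular. Up to constants depending on $\alpha$,*
$$\kappa(\vartheta,L)\asymp\begin{cases}L^{-(1-2\alpha)},&\alpha<1/2,\\ 1/\log N,&\alpha=1/2,\\ N^{-(2\alpha-1)},&\alpha>1/2.\end{cases}$$

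*Proof* Regularity is immediate. We have
$$\kappa=\frac{\min_k(1+|k|)^{-2\alpha}\max\{|k|,N/L\}}{\sum_m(1+|m|)^{-2\alpha}}.$$
Up to a constant, the minimum is attained at $|k|=\lfloor N/(2L)\rfloor$ if $\alpha<1/2$, and at $|k|=\lfloor N/2\rfloor$ otherwise. The denominator has order $N^{1-2\alpha}$, $\log N$ and $1$ in the three cases. □

## 5 The Failure Analysis

Define the weighted average rank
$$\bar r=\frac1N\sum_kw_kr_k.$$
For equal weights it is the tensor average rank. If every slice has rank $r$, then $\bar r=r$ for all weights.

A *run* is an interval of a tube on which $\mathcal S$ is constant and nonzero. An *$L$-reversal* consists of two adjacent runs of length $L$ with opposite signs. Put
$$\Phi(x)=\min\{x^2,x^{-4}\},\qquad\eta(\vartheta,L)=\frac1N\sum_kw_k\,\Phi(|k|L/N).$$
Thus $\eta$ measures the share of the squared weights lying near frequency $N/L$.

**Theorem 1** *Let $\mathcal X_0$ be a local minimizer of (1), with arbitrary parameters.*

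*(a) If disjoint runs of length at least $L$ cover a fraction $\gamma$ of the entries, then*
$$\bar r\le s+\frac{4n\max_kw_k}{\gamma L}.$$

*(b) If disjoint $L$-reversals cover a fraction $\gamma$ of the entries, then $\bar r\le s+64\,n\,\eta(\vartheta,L)/\gamma$.*

*(c) If $w_k\le1$ and a fraction $\gamma$ of the tubes of $\mathcal S$ equal $\pm\,\mathrm{sgn}\cos(2\pi kt/N)$, then $\bar r\le s+4n/(\gamma N)$.*

*Proof* We may assume $\bar r>s$. Take $\mathcal Z$ from Proposition 1 and let $a=\sum_j\omega_j^2$. The matrix $W_k$ is orthogonal to $\Gamma_k$ and has rank at most $n-r_k$. Hence
$$w_k(a+r_k-s)\le\lambda^2\|\widehat{\mathcal Z}_k\|_F^2\le w_k(a+n-s).$$
Sum the left inequality over $k$ and use $\|\mathcal Z\|_F^2\le n_1n_2N$. This gives $\lambda^2n_1n_2\ge a+\bar r-s$. The right inequality then yields
$$\|\widehat{\mathcal Z}_k\|_F^2\le w_k\,n_1n_2\,\frac{n}{\bar r-s}.\tag{3}$$
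For a real filter $\psi$ on $\mathbb Z_N$, let $\tilde\psi(k)=\sum_u\psi(u)e^{2\pi\mathrm iku/N}$. Parseval's identity and (3) give
$$\frac1{n_1n_2N}\sum_{\tau,t}\Big(\sum_u\psi(u)\mathcal Z_\tau(t+u)\Big)^2\le\frac n{\bar r-s}\cdot\frac1N\sum_kw_k|\tilde\psi(k)|^2.\tag{4}$$

(a) Let $\psi$ be the uniform probability on $\lceil L/2\rceil$ consecutive points. A run of length $L'\ge L$ contains at least $L'/2$ translates of its support, and the inner sum in (4) is $\pm1$ at each of them. So the left side is at least $\gamma/2$. Also $N^{-1}\sum_k|\tilde\psi(k)|^2\le2/L$, and (a) follows.

(b) Let $\phi$ be the convolution of two uniform probabilities on $m=\lceil L/4\rceil$ consecutive points, and let $\psi=\phi-\phi(\cdot-L)$. Each reversal gives $L-2m+2\ge L/2$ translates at which the inner sum is $\pm2$. There are $\gamma n_1n_2N/(2L)$ reversals, so the left side of (4) is at least $\gamma$. For $x=|k|L/N$, the geometric sum formula gives $|\tilde\phi(k)|\le\min\{1,4/x^2\}$. Therefore
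$$|\tilde\psi(k)|^2=4\sin^2(\pi x)\,|\tilde\phi(k)|^2\le64\,\Phi(x),$$
and (b) follows.

(c) On each such tube,
$$|\widehat{\mathcal Z}_k(\tau)|\ge N^{-1/2}\sum_t\cos^2(2\pi kt/N)\ge\sqrt N/2.$$
So $\|\widehat{\mathcal Z}_k\|_F^2\ge\gamma n_1n_2N/4$, and (3) applies. □

Let $\mathfrak B_L$ be the partition that cuts each tube into $\lfloor N/L\rfloor$ consecutive blocks of length $L$ and at most one shorter block.

**Theorem 2** *Fix the weights. Each bound below holds with probability at least $1-e^{-\rho^2n_1n_2/16}$, simultaneously for all error magnitudes, all $\lambda,s,\omega_j$, and all $\mathcal X_0$ that are local minimizers of (1).*

*(a) Under $\mathfrak B_L$, we have $\bar r\le s+16n\max_kw_k/(\rho L)$.*

*(b) If the weights are regular, there is $L'\le L$ such that $\bar r\le s+Cn\,\kappa(\vartheta,L)$ under $\mathfrak B_{L'}$.*

*(c) For arbitrary weights, there is $L'$ such that $\bar r\le s+Cn/\log N$ under $\mathfrak B_{L'}$.*

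*Proof* (a) The blocks of length $L$ cover at least half of each tube. By Chernoff's bound, Theorem 1(a) applies with $\gamma\ge\rho/4$.

For the other parts, let $L'\le N/2$. Disjoint pairs of adjacent blocks of length $L'$ cover at least half of each tube. Each pair is a reversal with probability $\rho^2/2$, independently. Chernoff's bound gives $\gamma\ge\rho^2/8$ with the stated probability, and then
$$\bar r\le s+512\,\rho^{-2}\,n\,\eta(\vartheta,L').\tag{5}$$

(b) Since $v_0=v_1$ and $w_1\le w_0$, the minimum defining $\kappa$ is attained at some $k_0$ with $1\le k_0\le N/2$. Let $L'=\max\{1,\lfloor v_{k_0}/2\rfloor\}$ and $z=N/L'$. Then $L'\le\min\{L,N/2\}$ and $k_0\le z\le4N/v_{k_0}$.

For $0<|k|<k_0$, regularity gives $w_k\Phi(|k|/z)\le w_{k_0}k_0^2/z^2\le w_{k_0}$. For $|k|\ge k_0$ we use $w_k\le w_{k_0}$. As $\Phi$ is unimodal with maximum $1$ and integral $2/3$, and $z\ge2$,
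$$\sum_k\Phi(|k|/z)\le2(1+2z/3)\le3z.$$
Hence $\eta(\vartheta,L')\le5zw_{k_0}/N\le20\kappa$, and (5) proves (b).

(c) For each $x\ge0$, two geometric series give $\sum_{j\in\mathbb Z}\Phi(2^jx)\le4/3+16/15<3$. Therefore
$$\sum_{L'=1,2,4,\dots}\eta(\vartheta,L')\le3.\tag{6}$$
There are $\lfloor\log_2N\rfloor$ dyadic lengths $L'\le N/2$. One of them has $\eta\le3/\lfloor\log_2N\rfloor$, and (5) proves (c). □

**Remark 1** Inequalities (5) and (6) are the rank budget mentioned in Sect. 1. Equal weights spend almost all of it on bursts of bounded length. Pink weights divide it evenly among the dyadic lengths.

## 6 Recovery Guarantee

We now show that these bounds are attained up to logarithmic factors.

**Definition 3 (Slice Incoherence with Random Signs)** Let $\mathcal X^\circ$ be a fixed real tensor. Suppose that each Fourier slice has rank between $s$ and $r$, that its $s+1$ largest singular values are distinct, and that
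$$\max_i\|U_k^*e_i\|_2^2\le\frac{\mu r}{n_1},\qquad\max_j\|V_k^*e_j\|_2^2\le\frac{\mu r}{n_2},\qquad\|\Gamma_k\|_\infty^2\le\frac{\mu r}{n_1n_2}.$$
We call $\mathcal X_0$ *$(\mu,r)$-incoherent with random signs* if its Fourier slices are $\zeta_k\widehat{\mathcal X}^\circ_k$, where $\zeta_0,\dots,\zeta_{\lfloor N/2\rfloor}$ are independent uniform signs and $\zeta_{-k}=\zeta_k$.

For $s=0$ the distinctness condition is empty, and the inequalities are the matrix incoherence conditions of Candès et al. (2011). The signs take the place of the third tensor incoherence condition of Lu et al. (2020). They keep the tensor from concentrating on a few positions of the third mode.

**Theorem 3 (Recovery Theorem)** *For each $\rho\in(0,1)$ there are $c_1,c_2>0$ with the following property. Suppose that $|k|w_k\le N$ for all $k$ and that $\kappa=\kappa(\vartheta,L)>0$. Let $\mathcal X_0$ be $(\mu,r)$-incoherent with random signs. Let the corrupted blocks and their signs be drawn as in Definition 1, on any $L$-partition and independently of $\mathcal X_0$. If*
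$$\lambda=\sqrt{\frac{c_1\kappa}{\bar n\ell}},\qquad r\le\frac{c_2\,\kappa\,n}{\mu\,\ell^5},\tag{7}$$
*then with probability at least $1-C(\bar nN)^{-10}$ the tensor $\mathcal X_0$ is recovered for all error magnitudes.*

The proof, which establishes (2), is given in Sect. 8.2.

**Remark 2** The condition $|k|w_k\le N$ holds for all nonincreasing weights, and also whenever $\max_kw_k\le2$. For pink weights one can take $L=N$, so that neither $\vartheta$ nor $\lambda$ depends on the burst lengths.

**Remark 3** Deleting errors can only increase $\Delta$. The derandomization of Candès et al. (2011) therefore applies: draw random signs at rate $2\rho$ and delete the blocks whose sign differs from a prescribed one. For $\rho<1/2$, the theorem thus holds with any block signs prescribed before the support is drawn, including one-sided errors.

For the synthetic model of Liu et al. (2024), the two directions combine as follows.

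**Corollary 1** *Let $\mathcal X_0$ be the t-product of independent $n_1\times r\times N$ and $r\times n_2\times N$ tensors with i.i.d. centred Gaussian entries. Assume $s\le r\le n$, and $\omega_1\le1$ if $s\ge1$. Let the weights be regular and put $\kappa=\kappa(\vartheta,L)>0$. The following hold with probability tending to one as $\bar n\to\infty$.*

*(a) If $r\le c\kappa n/\ell^7$, then for any given $L$-partition, $\mathcal X_0$ is recovered with $\lambda$ as in (7).*

*(b) If $r>s+C\kappa n$, then for a suitable $L$-partition, $\mathcal X_0$ is not a local minimizer for any $\lambda$.*

*Proof* The slices with $0\le k\le N/2$ are independent and symmetric, so inserting the signs $\zeta_k$ does not change the law of $\mathcal X_0$. Almost surely each slice has $r$ distinct nonzero singular values. The factors $U_k,V_k$ may be taken independent and Haar distributed.

A uniform unit vector in dimension $d$ has inner product at most $C\sqrt{\ell/d}$ with a fixed unit vector, except with probability $(\bar nN)^{-20}$. Apply this to all entries of $U_k$ and $V_k$. Then condition on $U_k$ and apply it to the entries of $\Gamma_k$, noting that a row of $V_k$ consists of $r$ coordinates of a uniform unit vector. This gives $\mu\le C\ell^2$, so (a) follows from Theorem 3. Part (b) is Theorem 2(b). □

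**Example** Take $n_1=n_2=N$ and corrupt whole tubes at rate $\rho$. Equal weights have $\max_kw_k\le2$, and so do the weights proportional to $(0.55,1.55,\dots,1.55)$ used by Liu et al. (2024). By Theorem 2(a), both fail for every $\lambda$ once $r>s+32/\rho$. Pink weights succeed up to $r=cn/\log^8n$.

## 7 Conclusion and Discussion

### 7.1 Conclusion

Under bursts of length $L$, weighting the slices equally costs a factor $L$ in recoverable rank, up to logarithms. The burst capacity measures this cost for all regular weights. Pink weights remove it for all lengths at once, and they change only the thresholds used in slicewise singular value thresholding.

### 7.2 Discussion

#### 7.2.1 The Limitations of the Analysis

The two bounds differ by logarithmic factors, and for $L=1$ our power of $\ell$ is worse than that of Lu et al. (2020). We do not know whether the random slice signs can be replaced by a standard deterministic condition.

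For $s\ge1$ the guarantee is local, and the obstruction concerns only the part of the rank exceeding $s$. The results describe minimizers, not the output of a particular nonconvex iteration. They matter for long third modes, such as time or wavelength, and do not compare weights for $N=3$. We report no experiments.

#### 7.2.2 What Determines the Slice Weights

Pink weights use no information about the clean tensor. They do use the fact that the errors keep their sign along a burst, and some such information is necessary. Every weight vector has a frequency with $w_k\le1$, so by Theorem 1(c) some sign pattern limits it to rank $s+O(n/N)$.

For instance, let $N$ be even and let the error signs alternate along whole tubes. Pink weights then meet this limit. However, multiplication by $(-1)^t$ shifts all frequencies by $N/2$ and preserves both the $l_1$-norm and Definition 3. By Theorem 3, pink weights centred at $N/2$ recover the same clean tensors at nearly linear rank. The weights should therefore follow the spectrum of the error signs.

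## 8 Appendix

### 8.1 Preliminary Lemmas

**Lemma 1** (Tropp, 2012, Theorem 1.3, applied to Hermitian dilations) *Let $A_B$ be fixed complex $d_1\times d_2$ matrices, and let $\xi_B$ be independent centred real variables with $|\xi_B|\le M$. Put $\sigma^2=\max\{\|\sum A_BA_B^*\|,\|\sum A_B^*A_B\|\}$. Then*
$$\mathbb P\Big(\Big\|\sum_B\xi_BA_B\Big\|\ge x\Big)\le(d_1+d_2)\,e^{-x^2/(8M^2\sigma^2)}.$$

All dimensions below are at most $(\bar nN)^2$. Hence, except with probability $(\bar nN)^{-20}$,
$$\Big\|\sum_B\xi_BA_B\Big\|^2\le CM^2\ell\sigma^2.\tag{8}$$
For vectors and scalars, $\sigma^2=\sum_B\|A_B\|_2^2$. We use (8) at most $C(\bar nN)^6$ times, sometimes conditionally on independent variables, and we work on the event that every use succeeds.

The next lemma is a discrete version of the classical embedding of the Besov space $B^{1/2}_{2,1}$ into functions of bounded quadratic variation (Peetre, 1976). The averaging at endpoints follows Gallagher (1967).

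**Lemma 2** *For disjoint cyclic intervals $I\subset\mathbb Z_N$ of length at most $L$, and any $h\in\mathbb C^N$,*
$$\sum_I\Big|\sum_{t\in I}h(t)\Big|^2\le10(1+\log_2L)\sum_mv_m|\hat h(m)|^2.$$

*Proof* For $d=1,2,4,\dots\le L$, let $h_d$ be the part of $h$ with frequencies in $\{m:d\le v_m<2d\}$. By Cauchy–Schwarz over $d$, it suffices to prove
$$\sum_I\Big|\sum_{t\in I}h_d(t)\Big|^2\le10d\,\|h_d\|_2^2.\tag{9}$$
An interval of length at most $2d$ contributes at most $2d\|h_d1_I\|_2^2$.

If a longer interval exists, then $L>2d$. Every frequency of $h_d$ is then nonzero and satisfies $N/|m|<2d$. Since $|e^{2\pi\mathrm im/N}-1|\ge4|m|/N$, there is a function $y$ on $\mathbb Z_N$ with
$$y(t+1)-y(t)=h_d(t),\qquad\|y\|_2\le\tfrac d2\|h_d\|_2.$$
For a long interval $I=\{a,\dots,a'-1\}$, the sum of $h_d$ over $I$ is $y(a')-y(a)$. Compare $y(a)$ with $y(t)$ at the first $d$ points of $I$ and average over $t$. This gives
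$$|y(a)|^2\le\tfrac2d\|y1_I\|_2^2+2d\|h_d1_I\|_2^2.$$
The last $d$ points give the same bound for $|y(a')|^2$. So $I$ contributes at most $\frac8d\|y1_I\|_2^2+8d\|h_d1_I\|_2^2$. Summing over the disjoint intervals proves (9). □

**Lemma 3** *Let $\bar v=N^{-1}\sum_kv_k$, and suppose $|k|w_k\le N$ for all $k$. Then $1\le\bar v\le C\ell$. Moreover, for $u=v$ and for $u=w$,*
$$\frac1N\sum_mv_{m-k}\,u_m\le4\bar v\,v_k.$$

*Proof* The first claim follows from $v_k\geq1$ and the harmonic sum. In both cases $u$ has mean at most $\bar v$, and $u_m\le N/|m|$ for $m\ne0$. The left side is therefore at most $L\bar v$.

For $k\ne0$, split the sum. If $|m|\le|k|/2$, then $v_{m-k}\le2N/|k|$. Otherwise $u_m\le2N/|k|$. Each part is at most $2\bar vN/|k|$. □

Now fix the partition and the tensor $\mathcal X^\circ$, and write $\Gamma_k^\circ$ for its matrices $\Gamma_k$. Put
$$\delta=\frac{2\mu r}n,\qquad\nu=\frac{\mu r}{n_1n_2}.$$
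The spaces $T_m$ do not depend on the signs $\zeta$. Let $P_m(\tau,\tau')$ be the Hermitian matrix of the projection onto $T_m$. Incoherence gives
$$\sum_{\tau'}|P_m(\tau,\tau')|^2=P_m(\tau,\tau)\le\delta.\tag{10}$$

For a tensor $\mathcal H$, let $\mathcal H_B$ be its restriction to the block $B$. Define
$$q_\tau(\mathcal H,k)=\sum_{B\subset\tau}\big|(\widehat{\mathcal H_B})_k(\tau)\big|^2,$$
and the two norms
$$\|\mathcal H\|_{\rm tube}^2=\max_{\tau,k}\frac{q_\tau(\mathcal H,k)}{v_k},\qquad\|\mathcal H\|_{\rm slice}^2=\max_k\sum_\tau q_\tau(\mathcal H,k).$$
Applying Lemma 2 to $h(t)=\mathcal H_\tau(t)e^{-2\pi\mathrm ikt/N}$ gives
$$q_\tau(\mathcal H,k)\le\frac{C\ell}N\sum_mv_{m-k}\,|\widehat{\mathcal H}_m(\tau)|^2.\tag{11}$$
Parseval's identity gives
$$\|\mathcal H\|_F^2=\sum_{\tau,k}q_\tau(\mathcal H,k)\le(\bar nN)^2\|\mathcal H\|_{\rm tube}^2.\tag{12}$$
The all-ones tensor satisfies $\|\mathbf 1\|_{\rm tube}\le1$, because $|\sum_{t\in B}e^{-2\pi\mathrm ikt/N}|$ is at most both $|B|$ and $v_k$.

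**Lemma 4** *Let $\mathcal H$ be fixed, let $\xi$ be as in Lemma 1, and write $\xi\mathcal H=\sum_B\xi_B\mathcal H_B$. On the events (8), for both norms $\|\cdot\|_\bullet$ just defined and for every $k$,*
$$\|\mathcal P_T\xi\mathcal H\|_\bullet^2\le CM^2\ell^3\delta\,\|\mathcal H\|_\bullet^2,\tag{13}$$
$$\|(\widehat{\xi\mathcal H})_k\|^2\le CM^2\ell\,\bar n\,v_k\,\|\mathcal H\|_{\rm tube}^2,\tag{14}$$
$$|\langle(\widehat{\xi\mathcal H})_k,\Gamma_k^\circ\rangle|^2\le CM^2\ell\,\nu\,\|\mathcal H\|_{\rm slice}^2.\tag{15}$$

*Proof* The function $q_\tau(\cdot,k)$ is the squared Euclidean norm of a linear image of its argument. So (8) gives
$$q_\tau(\mathcal P_T\xi\mathcal H,k)\le CM^2\ell\sum_Bq_\tau(\mathcal P_T\mathcal H_B,k).$$
If $B$ lies in the tube $\tau'$, the $m$-th Fourier coefficient of $\mathcal P_T\mathcal H_B$ at $\tau$ is $P_m(\tau,\tau')(\widehat{\mathcal H_B})_m(\tau')$. By (11),
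$$q_\tau(\mathcal P_T\xi\mathcal H,k)\le\frac{CM^2\ell^2}N\sum_mv_{m-k}\sum_{\tau'}|P_m(\tau,\tau')|^2\,q_{\tau'}(\mathcal H,m).$$
For the tube norm, insert $q_{\tau'}(\mathcal H,m)\le v_m\|\mathcal H\|_{\rm tube}^2$ and use (10) and Lemma 3. For the slice norm, sum over $\tau$ and use (10) and $\bar v\le C\ell$. This proves (13).

For (14), take $A_B=(\widehat{\mathcal H_B})_k$, which has at most one nonzero entry. Both variance matrices in Lemma 1 are diagonal. Their entries are the row and column sums of $q_\tau(\mathcal H,k)$, which are at most $\bar nv_k\|\mathcal H\|_{\rm tube}^2$.

For (15), apply (8) to the scalars $\langle A_B,\Gamma_k^\circ\rangle$. Their squared moduli sum to at most $\nu\|\mathcal H\|_{\rm slice}^2$. □

### 8.2 The Proof of Theorem 3

Since $\kappa\le1$, condition (7) implies
$$\delta\le2c_2\,\ell^{-5},\qquad\nu/\lambda^2\le(c_2/c_1)\,\ell^{-4}.\tag{16}$$
The constants $C$ below do not depend on $c_1$ or $c_2$. We choose $c_1\le1$ small, and then $c_2$ small compared with $c_1$. There are four steps.

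***Step 1: Construction of the certificate.*** Put $C_\rho=\sqrt{2/(1-\rho)}$ and $J=\lceil\log_2(8C_\rho\bar nN)\rceil$, and define $p$ by $(1-p)^J=\rho$. Let $b_B^j$, for $1\le j\le J$, be independent Bernoulli variables of mean $p$. We realize the corrupted blocks as those with $b_B^j=0$ for all $j$. The variables $\xi_B^j=1-b_B^j/p$ are centred and bounded by
$$M=1/p\le J/(1-\rho)\le C\ell.$$
By (16), the factor in (13) is at most $1/4$ for these variables.

For a tensor $\mathcal A$, define the linear functions
$$\mathcal D_0(\mathcal A)=\mathcal P_T\mathcal A,\qquad\mathcal D_j(\mathcal A)=\mathcal P_T\xi^j\mathcal D_{j-1}(\mathcal A),\qquad\mathcal K(\mathcal A)=\sum_{j=1}^J(1-\xi^j)\mathcal D_{j-1}(\mathcal A).$$
Then $\mathcal K(\mathcal A)$ vanishes on $\Omega$, and
$$\mathcal P_T\mathcal K(\mathcal A)=\mathcal P_T\mathcal A-\mathcal D_J(\mathcal A),\qquad\mathcal P_\perp\mathcal K(\mathcal A)=-\mathcal P_\perp\sum_j\xi^j\mathcal D_{j-1}(\mathcal A).\tag{17}$$
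Set
$$\mathcal Z=\mathcal S+\mathcal K(\mathcal G/\lambda-\mathcal S),\qquad\mathcal R=\mathcal D_J(\mathcal G/\lambda-\mathcal S).$$
Thus $\mathcal Z=\mathcal S$ on $\Omega$, and $\mathcal P_T\mathcal Z=\mathcal G/\lambda-\mathcal R$.

The tensor $\mathcal S$ depends on the $\xi^j$. To remove this dependence, write $\mathcal S=(\mathcal S'+\mathcal S'')/2$. Here $\mathcal S'=\varepsilon\mathbf 1$ carries the signs of all blocks, and $\mathcal S''$ is obtained from it by reversing the signs of the uncorrupted blocks. Each of $\mathcal S'$ and $\mathcal S''$ has independent uniform block signs and is independent of $(\xi^1,\dots,\xi^J)$. By linearity, it suffices to study the three inputs $\mathcal A\in\{\mathcal G/\lambda,\mathcal S',\mathcal S''\}$.

***Step 2: Spectral norms.*** By (11) and Lemma 3 with $u=w$,
$$\|\mathcal G/\lambda\|_{\rm tube}^2\le C\ell^2\nu/\lambda^2.$$
By (13) with $\mathcal H=\mathbf 1$ and $M=1$,
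$$\|\mathcal P_T\mathcal S'\|_{\rm tube}^2,\ \|\mathcal P_T\mathcal S''\|_{\rm tube}^2\le C\ell^3\delta.$$
In view of (16), $\|\mathcal D_0(\mathcal A)\|_{\rm tube}\le1/\ell$ for all three inputs. Since $\mathcal D_{j-1}(\mathcal A)$ is independent of $\xi^j$, (13) gives
$$\|\mathcal D_j(\mathcal A)\|_{\rm tube}\le2^{-j}/\ell.$$
By (12) and the choice of $J$,
$$\|\mathcal R\|_F\le2\bar nN2^{-J}\le1/(4C_\rho).\tag{18}$$

Apply (14) to $\mathcal S'$, to $\mathcal S''$, and to each term $\xi^j\mathcal D_{j-1}(\mathcal A)$ in (17). Projection onto $T_k^\perp$ does not increase the spectral norm, so
$$\|(\widehat{\mathcal P_\perp\mathcal Z})_k\|\le C\sqrt{\ell\bar nv_k}\,\Big(1+\sum_{j\ge0}\frac{M2^{-j}}\ell\Big)\le C\sqrt{\ell\bar nv_k}.$$
Since $\kappa v_k\le w_k$, a small enough $c_1$ gives
$$\lambda\|(\widehat{\mathcal P_\perp\mathcal Z})_k\|\le C\sqrt{c_1\kappa v_k}\le\vartheta_k/2\qquad\text{for all }k.\tag{19}$$

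***Step 3: Entrywise bounds.*** Fix a standard basis tensor $\mathbf e$ and $0\le j<J$. Then $\langle\mathbf e,\mathcal D_j(\mathcal A)\rangle=\langle\mathcal Q_j,\mathcal A\rangle$, where
$$\mathcal Q_0=\mathcal P_T\mathbf e,\qquad\mathcal Q_j=\mathcal P_T\xi^1\,\mathcal P_T\xi^2\cdots\mathcal P_T\xi^j\,\mathcal P_T\mathbf e .$$
By (10), every Fourier slice of $\mathcal P_T\mathbf e$ has squared Frobenius norm at most $\delta/N$. So (11) gives $\|\mathcal P_T\mathbf e\|_{\rm slice}^2\le C\ell^2\delta/N$. Applying (13) to $\xi^j,\dots,\xi^1$, in that order, yields
$$\|\mathcal Q_j\|_{\rm slice}^2\le C4^{-j}\ell^2\delta/N.\tag{20}$$
For $j\ge1$, write $\mathcal Q_j=\mathcal P_T\xi^1\mathcal Q_j'$. The tensor $\mathcal Q_j'$ is independent of $\xi^1$ and satisfies (20) with $4C$ in place of $C$.

Consider first $\mathcal A=\mathcal S'$ or $\mathcal S''$. We have
$$\sum_B\langle\mathcal Q_j,\mathbf 1_B\rangle^2=N\sum_\tau q_\tau(\mathcal Q_j,0)\le C4^{-j}\ell^2\delta.$$
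Condition on all the $\xi^i$ and apply (8) to the block signs. This gives
$$\langle\mathcal Q_j,\mathcal A\rangle^2\le C4^{-j}\ell^3\delta.\tag{21}$$

For the remaining input, write
$$\langle\mathcal Q_j,\mathcal G\rangle=\sum_k\zeta_k\vartheta_ky_k,\qquad y_k=\mathrm{Re}\,\langle(\widehat{\mathcal Q_j})_k,\Gamma_k^\circ\rangle.$$
Because $\Gamma_k^\circ\in T_k$, the leftmost projection in $\mathcal Q_j$ can be dropped from $y_k$. For $j=0$, incoherence then gives $y_k^2\le\nu/N$. For $j\ge1$, apply (15) to $\mathcal Q_j'$ and use (16):
$$y_k^2\le CM^2\ell^3\delta\,4^{-j}\nu/N\le4^{-j}\nu/N.$$
The numbers $y_k$ do not depend on $\zeta$. Group the terms $k$ and $-k$ and apply (8) to the slice signs. Since $\sum_kw_k=N$,
$$\langle\mathcal Q_j,\mathcal G/\lambda\rangle^2\le C4^{-j}\ell\,\nu/\lambda^2.\tag{22}$$

By (16), (21) and (22), each input satisfies $\|\mathcal D_j(\mathcal A)\|_\infty\le C2^{-j}\sqrt{c_2/c_1}/\ell$. Hence
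$$\|\mathcal K(\mathcal A)\|_\infty\le M\sum_{j<J}\|\mathcal D_j(\mathcal A)\|_\infty\le C\sqrt{c_2/c_1}\le1/4,$$
and therefore
$$\|\mathcal Z-\mathcal S\|_\infty\le1/2.\tag{23}$$

***Step 4: Verification of (2).*** Let $\mathcal P_B$ be the restriction to the block $B$, and put $A_B=\mathcal P_T\mathcal P_B\mathcal P_T$. The compression of $\mathcal P_T$ to a tube $\tau$ is the Fourier multiplier $P_m(\tau,\tau)$. So (10) gives $\|A_B\|\le\delta$, and
$$\sum_BA_B^2\preceq\delta\sum_BA_B=\delta\,\mathcal P_T.$$
Apply (8) with $\xi_B=1-1_{\{B\text{ uncorrupted}\}}/(1-\rho)$. By (16),
$$\|\mathcal P_T-(1-\rho)^{-1}\mathcal P_T\mathcal P_{\Omega^c}\mathcal P_T\|\le C\sqrt{\ell\delta}\le1/2.$$
Put $m(\mathcal H)=\|\mathcal P_\perp\mathcal H\|_F+\|\mathcal P_{\Omega^c}\mathcal H\|_F$. It follows that
$$\|\mathcal P_T\mathcal H\|_F\le C_\rho\|\mathcal P_{\Omega^c}\mathcal P_T\mathcal H\|_F\le C_\rho\,m(\mathcal H).\tag{24}$$
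In particular, $m(\mathcal H)>0$ whenever $\mathcal H\ne0$.

By Step 1,
$$\mathcal G-\lambda\mathcal S=\lambda(\mathcal Z-\mathcal S)-\lambda\mathcal P_\perp\mathcal Z+\lambda\mathcal R,$$
where $\mathcal Z-\mathcal S$ vanishes on $\Omega$ and $\mathcal R=\mathcal P_T\mathcal R$. Insert this in the definition of $\Delta$ and use (19) and (23):
$$\Delta(\mathcal H)\ge\frac12\sum_k\vartheta_k\|(\widehat{\mathcal P_\perp\mathcal H})_k\|_*+\frac\lambda2\|\mathcal P_{\Omega^c}\mathcal H\|_1-\lambda\|\mathcal R\|_F\|\mathcal P_T\mathcal H\|_F.$$
Since $\vartheta_k\ge\sqrt\kappa\ge\lambda$, the first two terms sum to at least $\lambda m(\mathcal H)/2$. By (18) and (24), the subtracted term is at most $\lambda m(\mathcal H)/4$. Thus $\Delta(\mathcal H)>0$ for all $\mathcal H\ne0$.

The error magnitudes were never used, and the total failure probability is at most $C(\bar nN)^{-10}$. Proposition 1(b) completes the proof. □
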